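# The Inverse Spectral Density of a Factor Model with Sparse VAR Idiosyncratics: What Is the Optimal Rate, and in Which Norm?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax rate for estimating the inverse spectral density of $N$ time series, observed over $T$ periods, that follow a factor model with sparse VAR idiosyncratic components. In the matrix norm induced by $\ell_l$, $1\le l\le\infty$, the rate is
$$K^{|1-2/l|}\Big\{k\,(\log N/T)^{(1-q)/2}+k_v\,(\log N/T)^{(1-q_v)/2}\Big\}.$$
Here $(k,q)$ and $(k_v,q_v)$ describe the approximate sparsity of the VAR coefficients and of the innovation precision matrix, and $K$ is an explicit function of their $\ell_1$ bounds. The result holds whenever the effective sparsity is polynomially smaller than $\sqrt N$ and $\sqrt{T/\log^3N}$. One polynomial-time estimator attains the rate in all these norms, uniformly over frequencies, under four moments. This improves the main theorem of Krampe and Margaritella (2024) by polynomial factors in the sparsity and removes its $1/N$ term. The matching lower bound holds for Gaussian data, even if the factors and loadings are observed.

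## 1. Introduction

Since Diebold and Yılmaz (2014), it has become common to describe a financial system as a network estimated from a large panel of time series. The inverse spectral density $\Theta(\omega)$ is a basic object in such a description. Its entries show which pairs of series remain linked at frequency $\omega$ after all other series have been accounted for (Dahlhaus, 2000).

Market-wide comovements make $\Theta(\omega)$ dense. Krampe and Margaritella (2024), henceforth KM, therefore model bank volatilities as a few common factors plus a sparse vector autoregression (VAR). They estimate $\Theta(\omega)$ by combining principal components, the LASSO and the graphical LASSO. Let $\epsilon=\sqrt{\log N/T}$ and let $\Omega$ be the precision matrix of the VAR innovations. For $N=T^a$, with more than eight and at least $4(1+a)$ moments, their Theorem 1 states the rates
$$k_v\|\Omega\|_1\bar\epsilon^{\,1-q_v}+k^{3/2}\bar\epsilon^{\,1-q/2}\quad (l=2),\qquad k^2\|\Omega\|_1\big(k_v\bar\epsilon^{\,1-q_v}+\sqrt k\,\bar\epsilon^{\,1-q/2}\big)\quad(\text{any }l).\tag{1}$$
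Here $\bar\epsilon$ stands for quantities no smaller than $\epsilon+kk_\xi/N$, and $k_\xi$ measures idiosyncratic cross-sectional dependence.

In this paper we replace (1) by matching upper and lower bounds. The table illustrates the gain under exact sparsity with $k_v=k\le N^{1/3}$ and no further restriction on $\ell_1$ norms.

| | KM, Theorem 1 | This paper (optimal) |
|---|---|---|
| $l=2$ | $k^{3/2}(\epsilon+kk_\xi/N)$ | $k\epsilon$ |
| $l\in\{1,\infty\}$ | $k^{7/2}(\epsilon+kk_\xi/N)$ | $k^{5/2}\epsilon$ |
| general $l$ | $k^{7/2}(\epsilon+kk_\xi/N)$ | $k^{1+\frac32\lvert 1-2/l\rvert}\epsilon$ |

*Why is there no $1/N$ term?* Removing principal components also removes a small part of the idiosyncratic process. A fitted VAR predicts the covariance of this part, so it can be put back. We show that a bounded number of such corrections pushes the bias below the sampling error.

*Why does the rate depend on the norm?* The factors add a low-rank term to $\Theta(\omega)$. Through this term, a series that is central in the idiosyncratic network inherits the estimation errors made in the whole cross-section. This costs nothing in the spectral norm. In the other induced norms it costs exactly $K^{|1-2/l|}$.

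The closest earlier results are those of KM and of Krampe and Margaritella (2021). Both build on the upper bounds of Krampe and Paparoditis (2021) for an observed sparse VAR. Barigozzi et al. (2024) estimate the idiosyncratic long-run precision matrix in a more general dynamic factor model, with bounds that contain an $N^{-1/2}$ term. Dijk and Cho (2025) estimate the idiosyncratic VAR coefficients under heavy tails. Lee and Seregina (2024) give upper bounds for the static precision matrix of a factor model. Wang et al. (2026) estimate a sparse $\Theta(\omega)$ nonparametrically, without factors. For independent data and a sparse precision matrix, Cai et al. (2016) obtain the minimax rate, which there is the same for every $l$.

Our contribution differs from these in giving the exact rate for the inverse spectral density of the observables. We know of no earlier minimax result for this problem, in any of the norms considered.

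## 2. Inverse spectral density, factor model and estimation strategy

We observe $x_1,\dots,x_T\in\mathbb R^N$ from the stationary model
$$x_t=\Lambda f_t+\xi_t,\qquad f_t=\sum_{j\ge0}\Psi_f^{(j)}u_{t-j},\qquad \xi_t=\sum_{h=1}^pB^{(h)}\xi_{t-h}+v_t=\sum_{j\ge0}\Psi_\xi^{(j)}v_{t-j},$$
with $r\ge1$ factors. Put
$$B=(B^{(1)},\dots,B^{(p)}),\qquad A=(I,-B),\qquad A(\omega)=I-\sum_hB^{(h)}e^{-\mathrm ih\omega}.$$
Let $\Sigma=\operatorname{Var}(v_t)$ and $\Omega=\Sigma^{-1}$. Spectral densities are normalized as $f_x(\omega)=\sum_h\mathbb E(x_tx_{t-h}^\top)e^{-\mathrm ih\omega}$. The idiosyncratic inverse spectral density is $S(\omega)=A(\omega)^*\Omega A(\omega)$, and our target is
$$\Theta(\omega)=f_x(\omega)^{-1}=\big(\Lambda f_f(\omega)\Lambda^\top+S(\omega)^{-1}\big)^{-1}.$$

### 2.1. Estimation

The estimator has three stages.

(I) Principal components supply $r$ weighted averages of the series, which serve as factor proxies.

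(II) Given a working value of the idiosyncratic autocovariances, we partial out the proxies and correct for the idiosyncratic variation that they contain. We then fit $B$ and $\Omega$ and update the working value. This is repeated a bounded number of times.

(III) We adjust the fitted parameters so that they are also accurate in $\ell_1$ norms, and insert them into the formula for $\Theta(\omega)$.

Several ingredients are borrowed. Fixed-weight proxies follow Pesaran (2006) and Fan and Liao (2022). Iterated imputation of a covariance matrix is used by Zhang et al. (2022). Heavy tails are handled by medians over blocks (Nemirovsky and Yudin, 1983). Sparse fits use iterative hard thresholding, analyzed as in Jain et al. (2014), and the symmetrization of Cai et al. (2011).

Debiasing without a sparse inverse covariance goes back to Javanmard and Montanari (2014) and, for time series, to Deshpande et al. (2019). Our version uses the exponential-potential form of Blackwell approachability (Cesa-Bianchi and Lugosi, 2006), as do game-based calibration methods (Haghtalab et al., 2023). We add a matrix-valued response that controls the operator norm.

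## 3. Technical details

For a matrix $X$, $\|X\|_l$ is the norm induced by $\ell_l$. Thus $\|X\|_1$ and $\|X\|_\infty$ are the largest absolute column and row sums. We write $\|X\|_F$ for the Frobenius norm, $\|X\|_{\max}$ for the largest absolute entry and $|X|$ for the entrywise absolute value. The coordinate vectors are $e_i$. For a vector $y$, $\|y\|_{(s)}$ is the Euclidean norm of its $s$ largest entries in absolute value.

The numbers $r,p$, $M\ge1$, $\beta\in(0,1)$, $q,q_v\in[0,1)$ and $\eta>0$ are fixed. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on them. All other parameters may vary with $T\to\infty$. A vector $y$ is *bounded* if $\|y\|_2\lesssim1$, and $0^0=0$.

### 3.1. Assumptions

**Assumption 1** (*Dynamics and moments*). The vectors $(u_t^\top,v_t^\top)^\top$ are i.i.d. with mean zero and $\operatorname{Cov}(u_t,v_t)=0$. Their projection on any unit vector has fourth moment at most $M$. Moreover, $\|\Psi_f^{(j)}\|_2+\|\Psi_\xi^{(j)}\|_2\le M\beta^j$ and $\|B\|_2,\|\Omega\|_2\le M$.

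**Assumption 2** (*Pervasive factors*). We have $\|\Lambda\|_{\max}\le M$, $\Lambda^\top\Lambda/N\succeq I/M$, and $f_f(\omega)\succeq I/M$ for all $\omega$.

**Assumption 3** (*Approximate sparsity*). Every row and every column $y$ of $B$ satisfies $\sum_i|y_i|^q\le k$ and $\|y\|_1\le Mm$. Also, $\max_i\sum_{j\ne i}|\Omega_{ij}|^{q_v}\le k_v$ and $\|\Omega\|_1\le Mm_v$. Here
$$k,k_v\ge2,\qquad 1\le m\le k^{1/(2-q)},\qquad 1\le m_v\le k_v^{1/(2-q_v)}.$$

At the largest values of $m$ and $m_v$, the $\ell_1$ bounds follow from Hölder's inequality after doubling $M$, so they are no restriction. Let $\mathcal P$ be the class of laws satisfying Assumptions 1–3. Define
$$\rho=k\epsilon^{1-q}+k_v\epsilon^{1-q_v},\qquad s=1+\lceil\rho/\epsilon\rceil,\qquad K=\min(m^2m_v,\sqrt N),$$
$$\tau=N^{-1/2}+T^{-1/2}\log^{3/2}N,\qquad \kappa=s\tau,\qquad \mu=m\sqrt{s/N}.$$
The integer $s$ is the effective sparsity.

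**Assumption 4** (*Growth*). $\kappa\le T^{-\eta}$.

**Remark 1.** Bounded loadings, a bounded $\|S(\omega)\|_2$ and a nonsingular factor spectrum are also used in KM's proof. Fixing $p$ loses nothing relative to KM either. They assume $\|\mathfrak A^j\|_2\le M\beta^j$ for the companion matrix $\mathfrak A$. Since $\mathfrak A^{p-1}$ contains an identity block, this already bounds $p$.

### 3.2. Estimation in the time domain

Cut the sample into a bounded number of consecutive folds of equal length. Each operation below uses data later than all data used before it. The bounds in Lemmas 1, 2 and 4 hold together on an event whose probability tends to one uniformly over $\mathcal P$.

Let $W$ contain the $r$ leading orthonormal eigenvectors of the sample second-moment matrix of the first fold. Put
$$L=\Lambda(W^\top\Lambda)^{-1},\qquad Q=I-LW^\top.$$
On stacked vectors, $W$, $L$ and $Q$ act block by block. Let $\mathbf x_t=(x_t^\top,\dots,x_{t-p}^\top)^\top$, and define $\boldsymbol\xi_t$ likewise. The matrix $J=(0,I_{Np})$ selects the lags. Put $\Gamma=\operatorname{Var}(\boldsymbol\xi_t)$ and $\Gamma_0=J\Gamma J^\top$.

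Suppose we have a symmetric working value $\hat\Gamma$ with $\|\hat\Gamma-\Gamma\|_2\le\delta\lesssim1$. On a block of $n$ consecutive stacked observations, compute
$$Y=\frac1n\sum_t\mathbf x_t\mathbf x_t^\top-\hat\Gamma,\qquad \mathcal L=YW(W^\top YW)^{-1},\qquad \mathcal G=\hat\Gamma+Y-\mathcal LW^\top Y.$$
Throughout, an inverse that does not exist is set to zero. Take $C\log N$ blocks, each preceded by a gap of length $C\log N$, with $C$ large. Let $\gamma(a,b)$ be the median over blocks of $a^\top\mathcal Gb$, and let $\lambda(a)$ be the coordinatewise median of $\mathcal L^\top a$.

**Lemma 1.** *There is a constant $n_0$, and a matrix $D$ with $\|D\|_F\lesssim\delta$ that depends on the data only through $W$ and $\hat\Gamma$, such that the following holds with $E=LD^\top+DL^\top$. For $n\ge n_0$ and any $N^{O(1)}$ bounded vectors $a,b$ chosen from earlier data,*
$$|\gamma(a,b)-a^\top(\Gamma+E)b|+\sqrt N\,\|\lambda(a)-L^\top a\|_2\lesssim n^{-1/2}+\delta/\sqrt N .$$

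Unless stated otherwise, the blocks fill a fold. Then $n\asymp T/\log N$, and the bound is of order
$$\epsilon_\delta=\epsilon+\delta/\sqrt N.$$
It involves no $\ell_1$ norm of $a$ or $b$. Applying $\lambda$ to the first $N$ coordinate vectors gives an estimator $\hat L$ with $\sqrt N\|\hat L-L\|_{\max}\lesssim\epsilon_\delta$.

The next lemma approximately solves linear systems in $\Gamma_0$, although $\Gamma_0^{-1}$ need not be sparse.

**Lemma 2.** *Let $H$ be an unknown matrix with $Np$ rows and $\|H\|_2\lesssim1$. Let $w_1,\dots,w_d$, $d\le Np$, be known bounded vectors, and let $h_j$ be known vectors with $\|h_j-Hw_j\|_\infty\lesssim\tau$. All may depend on earlier data. From two folds one can compute $b_1,\dots,b_d$ such that, for a single matrix $O$ with $\|O\|_2\lesssim1$ and for all $j$,*
$$\|\Gamma_0b_j-Hw_j\|_\infty\lesssim\tau,\qquad \|b_j-Q^\top Ow_j\|_2\lesssim N^{-1/2}.$$

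Because one matrix $O$ serves all $j$, the errors caused by $E$ will be square summable across equations. Each equation is fitted by the following deterministic lemma.

**Lemma 3.** *Let $G$ be symmetric with eigenvalues of order one. Let $w_*$ be bounded with $\sum_i\min(|w_{*i}|/\epsilon,1)\le s$, and let $\sqrt s\epsilon\le\theta\lesssim1$. Suppose we know a matrix $\hat G$ with $\|(\hat G-G)w\|_{(s)}\lesssim\sqrt\kappa\|w\|_2$ for all $s$-sparse $w$. Suppose also that each query at a bounded $O(s)$-sparse vector $w$ returns a vector $g(w)$ with*
$$\|g(w)-G(w-w_*)\|_{(s)}\lesssim\theta+\sqrt\kappa\,\|w-w_*\|_2 .$$
*Then $\lceil1/\eta\rceil$ queries yield, without knowledge of $\theta$, an $O(s)$-sparse $\hat w$ with $\|\hat w-w_*\|_2\lesssim\theta$ and $\|\hat w-w_*\|_1\lesssim\sqrt s\,\theta$.*

Together these lemmas give one round of stage (II).

**Lemma 4.** *From $\hat\Gamma$ and a bounded number of folds one can compute $\hat B$, $\check\Omega$ and a symmetric $\hat\Omega$ such that:*

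*(i) $\hat B$ has $O(s)$ nonzero entries in each row and column, and $\big\||\hat B-B|\big\|_2+\|\hat B-B\|_\infty\lesssim s\epsilon_\delta$;*

*(ii) $\|\check\Omega_{j\cdot}-\Omega_{j\cdot}\|_{\ell_1}\lesssim s\epsilon_\delta+\mu m_v\delta+\sqrt s\,\mu\alpha_j$ for every row $j$, where $\|\alpha\|_2\lesssim\delta$;*

*(iii) $\|\hat\Omega-\Omega\|_2\lesssim\rho+\sqrt\kappa\,\delta$.*

Each round thus multiplies the inherited error $\delta$ by $O(T^{-\eta/2})$.

### 3.3. Optimal rates in the frequency domain

**Theorem 1** (Upper bound). *Under Assumption 4 there are a polynomial-time estimator $\hat\Theta$ and a constant $C$ such that*
$$\inf_{P\in\mathcal P}P\Big(\sup_\omega\|\hat\Theta(\omega)-\Theta(\omega)\|_l\le CK^{|1-2/l|}\rho\ \text{ for all }l\in[1,\infty]\Big)\to1 .$$
*If also $ms\le\sqrt N$, there is an estimator $\check S$ with $\sup_\omega\|\check S(\omega)-S(\omega)\|_\infty\le C(m^2+mm_v)\rho$, in the same sense.*

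**Theorem 2** (Lower bound). *Let Assumption 4 hold, and let $M$ exceed a constant depending on $r$ and $\beta$. There is $c>0$ such that, for all large $T$, every $l\in[1,\infty]$ and every $\omega$,*
$$\inf_{\tilde\Theta}\sup_{P\in\mathcal P}P\Big(\|\tilde\Theta-\Theta(\omega)\|_l\ge cK^{|1-2/l|}\rho\Big)\ge\frac14 .$$
*This remains true for Gaussian laws, and when $\tilde\Theta$ may also use $\Lambda$ and the factors.*

Suppose $ms$ and $m^2m_v$ are at most $\sqrt N$. The theorems then show that, in $\|\cdot\|_\infty$, $\Theta$ is harder to estimate than $S$ by a factor of order at least $\min(m,m_v)$.

**Remark 2.** For $q>0$, the exponent $1-q/2$ in (1) cannot hold as stated. Take $N=T$, $r=1$, $k=k_v=2$, $m=m_v=1$ and $q_v=0$. The models used for Theorem 2 then satisfy KM's assumptions with bounded $k_\xi$. They force an error of order $\epsilon^{1-q}$, which exceeds $\epsilon^{1-q/2}$.

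Inserting the row-wise LASSO rate into KM's Lemma 2 gives instead the term $k(\sqrt k\,\bar\epsilon^{\,1-q/2})^{1-q}$. Theorem 1 improves this term by at least the factor $(k\epsilon^{-q})^{(1-q)/2}$.

**Remark 3.** Let $N=T^a$, $q=q_v=0$ and $k_v\lesssim k$. The first rate in (1) vanishes only if $k^3=o(T)$ and $k^{5/2}=o(N)$, which is stronger than Assumption 4. We claim nothing outside Assumption 4, in particular for $s\ge\sqrt N$. The tuning of our estimator uses $r$, $p$ and the parameters of the class.

## 4. Conclusion

The minimax rate for the inverse spectral density of a factor model with sparse VAR idiosyncratics is $K^{|1-2/l|}\rho$. Estimating the factors does not slow this rate, and neither does having only four moments. The presence of factors does make the target harder to estimate outside the spectral norm. Our estimator is built to establish the rate and splits the sample repeatedly. Data-driven tuning and finite-sample performance remain to be studied.

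## Appendix A. Proofs

### Preliminaries

*Orders of magnitude.* Assumption 4 gives $N\ge T^{2\eta}$, $\eta\le1/2$ and $\rho\asymp s\epsilon\le\kappa$. Since $k\epsilon^{2-q}\le1$, we have $m^2\le k\epsilon^{-q}\le s$, and likewise $m_v^2\le s$. Hence
$$\mu\le s/\sqrt N\le\kappa,\qquad \epsilon_\delta\lesssim\tau,\qquad s\epsilon_\delta\lesssim\rho+\kappa\delta\lesssim\kappa.$$
By Assumption 1, all eigenvalues of $\Sigma$ and $S(\omega)$ are of order one. The same therefore holds for $\Gamma$ and $\Gamma_0$.

*Sparsity.* Each row or column $y$ of $B$ or $\Omega$ satisfies $\sum_i\min(|y_i|/\epsilon,1)\le s$. Write $y=y^\flat+y^\sharp$, where $y^\flat$ keeps the entries above $\epsilon$ in absolute value. Then $y^\flat$ is $s$-sparse, $\|y^\sharp\|_1\le s\epsilon$ and $\|y^\sharp\|_2\le\sqrt s\epsilon$. In particular, $|B^\sharp|$ and $|\Omega^\sharp|$ have all induced norms at most $s\epsilon$. If a matrix $X$ has $O(s)$ nonzero entries per column, Cauchy–Schwarz gives
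$$\big\||X|\big\|_2\lesssim\sqrt s\,\max_i\|X^\top e_i\|_2.\tag{2}$$

*Sample moments.* Let $y_t,y_t'$ be linear combinations of $(f_t,\xi_t)$ and its first $p$ lags, with bounded coefficient vectors. Resampling the innovation at time $t-j$ changes $y_ty'_{t-h}$ by an amount of $L^2$ norm $d_j$, where $\sum_jd_j\lesssim1$ uniformly in $h\ge0$. A sum of $n$ consecutive terms has standard deviation at most $\sqrt n\sum_jd_j$ (Wu, 2005). Thus
$$\operatorname{Var}\Big(n^{-1}\sum_{t=1}^ny_ty'_{t-h}\Big)\lesssim1/n.\tag{3}$$

*Conditioning on earlier data.* Let $R_t=\sum_{j\ge0}\beta^j\|(u_{t-j},v_{t-j})\|_2$. By Markov's inequality, $\max_{t\le T}R_t\le NT^2$ with probability $1-O(1/T)$.

Replace the innovations up to time $t$ by independent copies. This gives a stationary process independent of the past up to $t$. On $\{R_t\le NT^2\}$, after a gap of length $C\log N$, each of its terms differs from the original by at most $(NT)^{-10}$ in conditional $L^4$ norm. Here we use $\log T\lesssim\log N$.

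The moment calculations below therefore hold conditionally on earlier data, up to errors $O((NT)^{-5})$, which we omit. Martingales are stopped when the bound on $R_t$, or an earlier high-probability bound, first fails.

*The weights.* By (3), the sample second-moment matrix of the first fold is within $O_P(N/\sqrt T)+O(1)$ of $\Lambda\operatorname{Var}(f_t)\Lambda^\top$ in spectral norm. By Weyl's inequality, all singular values of $W^\top\Lambda$ are then of order $\sqrt N$, with probability tending to one. On this event,
$$W^\top L=I,\qquad QL=0,\qquad \|L\|_{\max}\lesssim N^{-1/2},\qquad \|L\|_2+\|Q\|_2\lesssim1.$$
Also, $x_t=L\phi_t+\xi_t$, where $\phi_t=W^\top\Lambda f_t$. For fixed $W$, the spectral density $F(\omega)$ of $\phi_t$ and the variance of its stacked version $\boldsymbol\phi_t$ have eigenvalues of order $N$.

### Proof of Lemma 1

Put $R=\hat\Gamma-\Gamma$ and $D=RW-\frac12LW^\top RW$, so that $E=R-QRQ^\top$. Let $\tilde\Gamma$ be the block average of $\boldsymbol\xi_t\boldsymbol\xi_t^\top$.

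The symmetric matrix $Y-\mathcal LW^\top Y$ annihilates $W$. It is therefore unchanged by multiplication with $Q$ on the left and $Q^\top$ on the right. Since $Q\mathbf x_t=Q\boldsymbol\xi_t$,
$$\mathcal G=\Gamma+E+Q(\tilde\Gamma-\Gamma)Q^\top-QYW(W^\top YW)^{-1}W^\top YQ^\top,$$
$$\mathcal L-L=QYW(W^\top YW)^{-1}.$$
By (3):

- $a^\top Q(\tilde\Gamma-\Gamma)Q^\top b$ has $L^2$ norm $O(n^{-1/2})$.
- $a^\top QYW$ has mean $-a^\top QRW=O(\delta)$ and standard deviation $O(\sqrt{N/n})$. The same holds for $b$.
- $W^\top YW$ has mean $\operatorname{Var}(\boldsymbol\phi_t)-W^\top RW\succeq cNI$ and standard deviation $O(N/\sqrt n)$.

For $n\ge n_0$, Chebyshev's inequality gives the asserted bound on a single block with conditional probability at least $3/4$. By the Azuma–Hoeffding inequality, it holds on more than half of the blocks with probability at least $1-N^{-C/8}$. The whole procedure makes $N^{O(1)}$ queries, so a union bound with $C$ large covers all of them. ∎

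### Proof of Lemma 2

For $y\in\mathbb R^{Np}$, let $\lambda(y)$ denote the lag part of $\lambda(J^\top y)$, and put $y^\circ=y-W\lambda(y)$. Then
$$L^\top y^\circ=L^\top y-\lambda(y),\qquad y^\circ-Q^\top y=WL^\top y^\circ.\tag{4}$$
On the first fold compute $c_i=e_i^\circ$. Lemma 1 gives $\|c_i-e_i\|_2\lesssim N^{-1/2}$ and $\|L^\top c_i\|_2\lesssim\tau N^{-1/2}$.

Fix a constant $C_0\ge\|H\|_2\|\Gamma_0^{-1}\|_2$, and let $Z_0$ be the zero $Np\times d$ matrix. On the second fold, perform the following operations for $\nu=1,\dots,n_1$.

1. Put $\Phi_{\nu-1}=\sum_{ij}\cosh(\tau Z_{\nu-1,ij})$, $\pi_{ij}=\sinh(\tau Z_{\nu-1,ij})/\Phi_{\nu-1}$ and $X=\sum_{ij}\pi_{ij}e_iw_j^\top$.
2. Take a compact singular value decomposition $X=U_1\Upsilon U_2^\top$, and put $O_\nu=-C_0U_1U_2^\top$. If $X=0$, put $O_\nu=0$.
3. Compute $b_{\nu j}=(O_\nu w_j)^\circ$, using blocks of the constant length $n_0$.
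4. After a gap, take one vector $z=J\mathbf x_t$. Obtain $Z_{\nu,ij}$ by adding to $Z_{\nu-1,ij}$ the number $(c_i^\top z)(z^\top b_{\nu j})-e_i^\top h_j$, truncated to $[-1/\tau,1/\tau]$.

A step uses $O(\log^2N)$ observations, so we can take $n_1\asymp T/\log^2N$. Then $\log N\lesssim n_1\tau^2$.

By Lemma 1 and (4), both $\|L^\top b_{\nu j}\|_2$ and $\|b_{\nu j}-Q^\top O_\nu w_j\|_2$ are $O(N^{-1/2})$. Hence $c_i^\top z$ and $z^\top b_{\nu j}$ have bounded conditional fourth moments. The increments thus have bounded second moments, and truncation changes their means by $O(\tau)$. The factors contribute $O(N\|L^\top c_i\|_2\|L^\top b_{\nu j}\|_2)=O(\tau)$ to these means. The conditional mean of increment $(i,j)$ is therefore
$$e_i^\top(\Gamma_0Q^\top O_\nu-H)w_j+O(\tau).\tag{5}$$

Put $P=(XX^\top)^{1/2}$, so that $O_\nu X^\top=-C_0P$. Since $\sum|\pi_{ij}|\le1$, we have $\|L^\top P\|_F=\|L^\top X\|_F\lesssim N^{-1/2}$. The sum of (5) with weights $\pi_{ij}$ is consequently at most
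$$-C_0\operatorname{tr}(\Gamma_0P)+C_0\operatorname{tr}(\Gamma_0WL^\top P)+\|H\|_2\operatorname{tr}P+O(\tau)\le C\tau .$$

For $|y|\le1$ we have $\cosh(x+y)\le\cosh x+y\sinh x+y^2\cosh x$. It follows that $\mathbb E\Phi_{n_1}\le Npd\,(1+C\tau^2)^{n_1}$. By Markov's inequality, with probability $1-O(1/N)$,
$$\|Z_{n_1}\|_{\max}\lesssim\tau^{-1}\log N+n_1\tau\lesssim n_1\tau.$$
By Bernstein's inequality for martingales and a union bound, the martingale part of every entry is $O(\sqrt{n_1\log N}+\tau^{-1}\log N)=O(n_1\tau)$, again with probability $1-O(1/N)$. So the average of (5) over $\nu$ is $O(\tau)$. Take $b_j=n_1^{-1}\sum_\nu b_{\nu j}$ and $O=n_1^{-1}\sum_\nu O_\nu$. ∎

### Proof of Lemma 3

Let the eigenvalues of $G$ lie in $[c_1,c_2]$. Let $\mathcal H$ keep the $(c_3+1)s$ entries of a vector that are largest in absolute value, where $c_3$ is a large integer.

For a vector $y$, let $\mathcal I$ consist of the kept indices and the support of $w_*^\flat$. At most $s$ entries of $y_{\mathcal I}$ are dropped. None of them exceeds any of the kept entries outside the support of $w_*^\flat$, of which there are at least $c_3s$. Therefore
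$$\|\mathcal H(y)-w_*^\flat\|_2\le(1+c_3^{-1/2})\|(y-w_*^\flat)_{\mathcal I}\|_2 .$$

Query $g$ at a point $w_0$. Starting from $w=w_0$, iterate
$$w\leftarrow\mathcal H\big(w-c_2^{-1}[g(w_0)+\hat G(w-w_0)]\big).$$
The bracket differs from $G(w-w_*^\flat)$, in $\|\cdot\|_{(s)}$, by
$$O\big(\theta+\sqrt\kappa\|w_0-w_*^\flat\|_2+\sqrt\kappa\|w-w_*^\flat\|_2\big).$$
Since $\|I-G/c_2\|_2\le1-c_1/c_2$, the error contracts by a constant factor, up to these terms, once $c_3$ and $T$ are large. After $O(\log T)$ iterations,
$$\|w-w_*^\flat\|_2\lesssim\theta+\sqrt\kappa\,\|w_0-w_*^\flat\|_2.$$

Run this procedure $\lceil1/\eta\rceil$ times, first from $w_0=0$ and then from the previous output. All query points are bounded. Since $\kappa^{1/(2\eta)}\le T^{-1/2}\le\theta$, the final error is $O(\theta)$. The $\ell_1$ bound follows because $\hat w-w_*^\flat$ is $O(s)$-sparse and $\|w_*^\sharp\|_1\le s\epsilon$. ∎

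### Proof of Lemma 4

We apply Lemma 3 to all $N$ equations in parallel. Their queries then form a bounded number of batches.

*Step 1: the VAR coefficients.* For row $i$, take $G=\Gamma_0$, $w_*=B^\top e_i$, and
$$g(w)_j=\gamma(J^\top e_j,\,J^\top w-e_i),\qquad \hat G_{jj'}=\gamma(J^\top e_j,J^\top e_{j'}).$$
Since $J\Gamma A^\top=0$, we have $J\Gamma(J^\top w-e_i)=\Gamma_0(w-w_*)$. For $O(s)$-sparse $a$, we have $\|Ea\|_{(s)}\lesssim\delta\sqrt{s/N}\|a\|_2$. By Lemma 1, the conditions of Lemma 3 thus hold with $\theta=\sqrt s\epsilon_\delta$. Collect the fitted rows in $\check B$.

To make the columns sparse, solve the linear program
$$\text{minimize }\max_i\sum_j(1-\chi_{ij})\check B_{ij}^2\quad\text{subject to}\quad0\le\chi_{ij}\le1,\quad\sum_i\chi_{ij}\le s .$$
The indicator of the support of $B^\flat$ is feasible and has value $O(s\epsilon_\delta^2)$. Put $\hat B_{ij}=\check B_{ij}1\{\chi_{ij}\ge1/2\}$.

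This leaves at most $2s$ entries per column and changes each row by $O(\sqrt s\epsilon_\delta)$ in Euclidean norm. Part (i) follows from row sparsity and from (2) applied to $\hat B-B^\flat$.

*Step 2: estimating $\Sigma w$.* Put $\Delta=\hat B-B$, $\hat A=A-\Delta J$ and $V=\hat AL$. Both $V$ and $AL$ have bounded Frobenius norm and entries $O(m/\sqrt N)$. Let
$$H=J(\Gamma+E)\hat A^\top=-\Gamma_0\Delta^\top+JE\hat A^\top .$$
Take a batch of $N$ bounded vectors $w$. The numbers $\gamma(J^\top e_j,\hat A^\top w)$ estimate the entries of $Hw$ within $O(\tau)$, so Lemma 2 supplies vectors $b=b(w)$. On a new fold, define
$$\sigma(w)_i=\gamma\big(\hat A^\top e_i,\ \hat A^\top w-J^\top b\big).$$
Using $\hat A\Gamma\hat A^\top=\Sigma+\Delta\Gamma_0\Delta^\top$ and $\hat A\Gamma J^\top=-\Delta\Gamma_0$, we obtain
$$\hat A(\Gamma+E)(\hat A^\top w-J^\top b)=\Sigma w+\Delta(\Gamma_0b-Hw)+AE\hat A^\top w-\hat AEJ^\top b .$$
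The entries of the second term are $O(s\epsilon_\delta\tau)=O(\epsilon_\delta)$. Since $L^\top Q^\top=0$, the vector $\hat AEJ^\top b$ is within $O(\delta/\sqrt N)$ of $VD^\top J^\top Q^\top Ow$ in Euclidean norm. Hence
$$\big\|\sigma(w)-\Sigma w-(AL,\,V)D_1^\top w-ADV^\top w\big\|_\infty\lesssim\epsilon_\delta,\qquad D_1=(\hat AD,\,-O^\top QJD).\tag{6}$$
The matrix $D_1$ is common to the batch, and $\|D_1\|_F\lesssim\delta$. In particular,
$$\|\sigma(w)-\Sigma w\|_{(s)}\lesssim\sqrt s\epsilon_\delta+\mu\|D_1^\top w\|_2+\delta\|V^\top w\|_2.\tag{7}$$
For $O(s)$-sparse $w$, we have $\|V^\top w\|_2\lesssim\mu\|w\|_2$. By (6), the matrix $\hat G=(\sigma(e_1),\dots,\sigma(e_N))$ therefore satisfies $\|(\hat G-\Sigma)w\|_{(s)}\lesssim\kappa\|w\|_2$ for such $w$.

*Step 3: a first estimator of $\Omega$.* Apply Lemma 3 with $G=\Sigma$, $w_*=\Omega e_j$ and $g(w)=\sigma(w)-e_j$. For $O(s)$-sparse $w$,
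$$\|V^\top(w-w_*)\|_2\lesssim\mu\|w-w_*\|_2+\sqrt s\epsilon.$$
By (7), we may thus take
$$\theta_j=\sqrt s\epsilon_\delta+a_j,\qquad a_j=\mu\alpha_j+\delta\|V^\top\Omega e_j\|_2,$$
where $\alpha_j$ is the sum of $\|D_1^\top\Omega e_j\|_2$ over the batches. Both $\|\alpha\|_2$ and $\|a\|_2$ are $O(\delta)$. Let the fitted vectors be the rows of $\check\Omega$. Since $\|V^\top\Omega e_j\|_2\lesssim mm_v/\sqrt N$, part (ii) follows.

Form a symmetric matrix $\Omega'$ by keeping, for each pair $\{i,j\}$, whichever of $\check\Omega_{ij}$ and $\check\Omega_{ji}$ is smaller in absolute value. The union of the supports of $\Omega'$ and $\Omega^\flat$ is symmetric and has $O(s)$ entries per row. Let $X$ be the restriction of $|\check\Omega-\Omega|$ to this set. Entrywise,
$$|\Omega'-\Omega|\le X+X^\top+|\Omega^\sharp|.$$
Split $X$ into two matrices supported on this set, with row norms $O(\sqrt s\epsilon_\delta)$ and $O(a_j)$, respectively. Apply (2) to the first. Apply Cauchy–Schwarz, row by row, to the second and to its transpose. For every vector $y$, this gives
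$$\|(\Omega'-\Omega)y\|_2\lesssim s\epsilon_\delta\|y\|_2+\|a\|_2\min\big(\|y\|_2,\sqrt s\|y\|_\infty\big).\tag{8}$$
So the error has already contracted on vectors with small entries. The next step uses this to make it contract on all vectors.

*Step 4: the second estimator of $\Omega$.* Put $\delta'=\rho+\sqrt\kappa\delta$ and $\hat V=\hat A\hat L$. Then $\|\hat V-V\|_F\lesssim\epsilon_\delta$ and $\|\hat V\|_{\max}\lesssim m/\sqrt N$.

Let $U$ contain the left singular vectors of $\hat V$ with singular values at least $\sqrt\kappa$. If there are none, the terms involving $U$ below are zero. We have $\sqrt s\|U\|_{\max}\lesssim\mu/\sqrt\kappa\le\sqrt\kappa$. Hence (8) gives $\|(\Omega'-\Omega)U\|_F\lesssim\delta'=o(1)$, and $U^\top\Omega'U$ has a bounded inverse. Define
$$R=U(U^\top\Omega'U)^{-1}U^\top,\qquad \Pi=I-\Omega'R,\qquad g(w)=\sigma(\Pi w)+Rw-e_j .$$
Then $\|\Pi\|_2\lesssim1$ and $U^\top\Pi=0$, so $\|V^\top\Pi\|_F\lesssim\sqrt\kappa$. Moreover,
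$$g(w)-(\Sigma w-e_j)=\sigma(\Pi w)-\Sigma\Pi w+\Sigma(\Omega-\Omega')Rw .$$
By (7), this has $\|\cdot\|_{(s)}$ norm $O(\sqrt s\epsilon_\delta+\|D_2w\|_2)$. Here $D_2$ stacks the matrices $\mu D_1^\top\Pi$, $\delta V^\top\Pi$ and $(\Omega-\Omega')R$, so that $\|D_2\|_F\lesssim\delta'\lesssim\sqrt\kappa$.

Apply Lemma 3 with this $g$. The row errors are $O(\sqrt s\epsilon_\delta+a_j')$, where $a'_j$ is the sum of $\|D_2\Omega e_j\|_2$ over the batches. Thus $\|a'\|_2\lesssim\delta'$. Symmetrize as in Step 3 to obtain $\hat\Omega$. Then (8), with $a'$ in place of $a$, proves (iii). ∎

### Proof of Theorem 1

*Step 1: iteration.* Start with $\hat\Gamma=0$. After each application of Lemma 4, let the new $\hat\Gamma$ be the block Toeplitz autocovariance matrix of the spectral density $(\hat A(\omega)^*\hat\Omega\hat A(\omega))^{-1}$. By (i) and (iii), its error is $O(\rho+\sqrt\kappa\delta)$.

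After $\lceil1/\eta\rceil$ rounds, $\delta\lesssim\rho+T^{-1/2}\lesssim\rho$. Keep this $\hat\Gamma$ and apply Lemma 4 once more. From now on $\epsilon_\delta\lesssim\epsilon$.

*Step 2: the columns of $B$.* Apply Lemma 2 with $H=I$ and $w_j=h_j=e_j$. Put
$$\tilde B_{ij}=\hat B_{ij}+\gamma(\hat A^\top e_i,J^\top b_j).$$
We have $e_i^\top\hat A\Gamma J^\top b_j=-\Delta_{ij}+O(\rho\tau)$ and $|e_i^\top\hat AEJ^\top b_j|\lesssim m\rho/\sqrt N$. Since $\rho\tau\lesssim\epsilon$,
$$\|\tilde B-B\|_{\max}\le t_0:=C(\epsilon+m\rho/\sqrt N).$$
Let $\bar B_{ij}$ be the point of $[\tilde B_{ij}-t_0,\tilde B_{ij}+t_0]$ nearest to $\hat B_{ij}$. Then $|\bar B_{ij}-B_{ij}|\le\min(|\Delta_{ij}|,2t_0)$. The matrices $\hat B$ and $B^\flat$ have $O(s)$ entries per column, so
$$\|\bar B-B\|_2+\|\bar B-B\|_\infty\lesssim\rho,\qquad\|\bar B-B\|_1\lesssim(1+ms/\sqrt N)\rho\lesssim m\rho.\tag{9}$$
In particular, the rows and columns of $\bar A=(I,-\bar B)$ are bounded and have $\ell_1$ norm $O(m)$.

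*Step 3: the matrix $S$.* Since $\sqrt s\mu\le m$, Lemma 4(ii) and Cauchy–Schwarz give
$$\|\bar A^\top(\check\Omega-\Omega)\|_\infty\lesssim\max_i\sum_j|\bar A_{ji}|(m_v\rho+m\alpha_j)\lesssim mm_v\rho.$$
Let $\bar\Omega$ minimize, over symmetric $X$, the convex function
$$\|X-\hat\Omega\|_2+(mm_v)^{-1}\|\bar A^\top(X-\check\Omega)\|_\infty .$$
Its value at $\Omega$ is $O(\rho)$. Hence $\|\bar\Omega-\Omega\|_2\lesssim\rho$ and $\|\bar A^\top(\bar\Omega-\Omega)\|_\infty\lesssim mm_v\rho$.

Put $\hat S(\omega)=\bar A(\omega)^*\bar\Omega\bar A(\omega)$. Suppressing $\omega$,
$$\hat S-S=\bar A^*(\bar\Omega-\Omega)\bar A+(\bar A-A)^*\Omega\bar A+A^*\Omega(\bar A-A).\tag{10}$$
With $K_0=m^2m_v$, we obtain, uniformly in $\omega$,
$$\|\hat S-S\|_2\lesssim\rho,\qquad\|\hat S-S\|_\infty\lesssim K_0\rho,\qquad\|S\|_\infty\lesssim K_0.\tag{11}$$

If $ms\le\sqrt N$, then (9) and Lemma 4(ii) give $\|\bar B-B\|_1+\|\check\Omega-\Omega\|_\infty\lesssim\rho$. Using (10) with $\check\Omega$ in place of $\bar\Omega$ proves the second assertion of the theorem, for $\check S=\bar A^*\check\Omega\bar A$.

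*Step 4: the factors.* For fixed $W$, the series $W^\top x_t$ has spectral density $F+W^\top S^{-1}W$. On a new fold, estimate it by the Fourier sum of its sample autocovariances up to lag $C\log T$. By (3) and geometric decay, the supremum of the error over $\omega$ has mean $O(N\log T/\sqrt T)$.

Subtract $W^\top\hat S^{-1}W$ to obtain $\hat F$. With probability tending to one, $\sup_\omega\|\hat F-F\|_2\lesssim NT^{(\eta-1)/2}+\rho=o(N)$. Since $N\ge T^{2\eta}$,
$$\sup_\omega\|\hat F^{-1}-F^{-1}\|_2\lesssim N^{-1}T^{(\eta-1)/2}+\rho N^{-2}\lesssim\rho.$$

*Step 5: assembling the estimator.* Define $\hat\Theta=(\hat L\hat F\hat L^\top+\hat S^{-1})^{-1}$. Woodbury's identity gives
$$\Theta=S-ZGZ^*,\qquad Z=SL,\qquad G=(F^{-1}+L^\top SL)^{-1},$$
and the same identity holds with hats. Because $W^\top L=I$, the singular values of $L$ are at least one, so $\|G\|_2\lesssim1$. From (11), Step 4 and $\sqrt N\|\hat L-L\|_{\max}\lesssim\epsilon$,
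$$\|Z\|_2\lesssim1,\qquad\|\hat G-G\|_2+\|\hat Z-Z\|_2\lesssim\rho,$$
$$\|Z\|_{\max}\lesssim K_0/\sqrt N,\qquad\|\hat Z-Z\|_{\max}\lesssim K_0\rho/\sqrt N .$$
For $N\times r$ matrices $X_1,X_2$ and an $r\times r$ matrix $X_0$,
$$\|X_1X_0X_2^*\|_\infty\lesssim\sqrt N\|X_1\|_{\max}\|X_0\|_2\|X_2\|_2.$$
Expanding $\hat Z\hat G\hat Z^*-ZGZ^*$ now gives $\|\hat\Theta-\Theta\|_2\lesssim\rho$ and $\|\hat\Theta-\Theta\|_\infty\lesssim K_0\rho$, uniformly in $\omega$. Since $\|\cdot\|_\infty\le\sqrt N\|\cdot\|_2$, we may replace $K_0$ by $K$.

The difference $\hat\Theta-\Theta$ is Hermitian, so its norms for $l=1$ and $l=\infty$ agree. Riesz–Thorin interpolation gives the bound for every $l$.

The procedure uses polynomially many matrix operations and a bounded number of linear and semidefinite programs. Solving these programs to accuracy $1/T$ suffices. ∎

### Proof of Theorem 2

By taking adjoints, we may assume $l\ge2$. We combine a known network that amplifies errors with an unknown sparse block. For the latter we use the row-wise mixture argument of Cai and Zhou (2012).

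Let $n=\lfloor N/(r+2)\rfloor$, and choose $r+2$ disjoint sets of $n$ coordinates. Call three of them $\mathcal T,\mathcal I,\mathcal J$. The indicators of the others are the loadings of factors $2,\dots,r$. The factors are standard Gaussian white noise, independent of the Gaussian process $\xi_t$. Unless specified below, the entries of $B$ are zero and those of $\Omega$ agree with the identity.

*Step 1: the known network.* Put
$$a=\lfloor\min(m^2,\sqrt n/2)\rfloor,\qquad b=\lfloor\min(m_v^2,n/(4a^2))\rfloor,$$
so that $a\sqrt b\asymp K$. Place $n_2=\lfloor n/(4a^2b)\rfloor\asymp N/K^2$ disjoint trees in $\mathcal T$. In each tree the root $o$ has $a$ children $i$, each $i$ has $b$ children $j$, and each $j$ has $a$ children $h$, the leaves. Along the edges set
$$B^{(1)}_{io}=B^{(1)}_{jh}=\frac1{2\sqrt a},\qquad\Omega_{ij}=\Omega_{ji}=\frac1{2\sqrt b}.$$
Each of $B^{(1)}$ and $\Omega-I$ is supported on disjoint stars and has spectral norm $1/2$. Also, $(B^{(1)})^2=0$. Assumption 3 holds on $\mathcal T$ because $a^{1-q/2}\le k$, $b^{1-q_v/2}\le k_v$, $\sqrt a\le m$ and $\sqrt b\le m_v$.

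Let the loading vector $\ell$ of the first factor be the indicator of the leaves together with $\mathcal J$. At every root and every frequency,
$$(S\ell)_o=(B^{(1)\top}\Omega B^{(1)}\ell)_o=a\sqrt b/8 .$$

*Step 2: the unknown block.* Let $(k_*,q_*)$ be the pair, $(k,q)$ or $(k_v,q_v)$, that gives the larger term of $\rho$. Put $d=\lfloor k_*\epsilon^{-q_*}/2\rfloor$ and $\vartheta=c_0\epsilon$, where $c_0\in(0,1)$ is a small constant. Then $1\le d\le s$ and $d\vartheta\asymp\rho$.

Consider matrices $X$ indexed by $\mathcal I\times\mathcal J$. Row $i$ equals $\varsigma_i\vartheta$ on a set $\mathcal S_i$ of size $d$ and is zero elsewhere, where $\varsigma_i=\pm1$. Each column belongs to at most $2d$ of the sets.

In the first case, $(k_*,q_*)=(k,q)$, set $B^{(1)}_{\mathcal{IJ}}=X$. In the second case, set $\Omega_{\mathcal{IJ}}=\Omega_{\mathcal{JI}}^\top=-X$. We have $2d\vartheta^{q_*}\le k_*$ and $\|X\|_1+\|X\|_\infty=o(1)$, and $(B^{(1)})^2=0$ still holds. All these laws therefore lie in $\mathcal P$.

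For $i\in\mathcal I$, we have $(S\ell)_i=-zd\vartheta\varsigma_i$, where $z=e^{-\mathrm i\omega}$ in the first case and $z=1$ in the second. The contribution of $\mathcal J$ to $\ell^\top S\ell$ is $n(1+d^2\vartheta^2)$ or $n$, respectively. Hence $\ell^\top S\ell\asymp N$ does not depend on $X$. By Woodbury's identity, for every root $o$ and every $i\in\mathcal I$,
$$\Theta_{oi}=-\frac{(S\ell)_o\overline{(S\ell)_i}}{1+\ell^\top S\ell}=\zeta\varsigma_i,\qquad|\zeta|\asymp K\rho/N,\tag{12}$$
where $\zeta$ does not depend on $X$.

*Step 3: the signs cannot be recovered.* Draw $X$ uniformly from the family, and reveal the factors and $\xi_1,\dots,\xi_T$. In the first case also reveal $\xi_{\mathcal J,0}$.

Fix $i$ and condition on the other rows. At most $n/2$ columns already belong to $2d$ sets. So $\varsigma_i$ is uniform, and $\mathcal S_i$ is an independent uniform $d$-subset of at least $n/2$ columns.

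Let $X_0$ be $X$ with row $i$ set to zero, and let $P_0$ be the corresponding law. Let $\mathcal R_y$ be the likelihood ratio with respect to $P_0$ when row $i$ equals $y$. In the first case, Gaussian integration gives
$$\mathbb E_0\mathcal R_y\mathcal R_{y'}=\big[(1-y^\top y')^2-\|y\|_2^2\|y'\|_2^2\big]^{-T/2}.$$
In the second case, with $G=(I-X_0^\top X_0)^{-1}$, it gives
$$\mathbb E_0\mathcal R_y\mathcal R_{y'}=\left[\frac{(1-y^\top Gy)(1-y'^\top Gy')}{1-(y+y')^\top G(y+y')}\right]^{T/2}.$$
Put $G=I$ in the first case. In both cases $\|G\|_1\le2$, and the expectation is at most
$$\exp\big(CT|y^\top Gy'|+CTd^2\vartheta^4\big),\qquad\text{where }Td^2\vartheta^4\le\kappa^2\to0.$$

Fix the support $\mathcal S$ of $y$, and put $w=|G|1_{\mathcal S}$. Then $0\le w_j\le2$ and $\sum_jw_j\le2d$. Moreover, $|y^\top Gy'|\le\vartheta^2\sum_{j\in\mathcal S'}w_j$, where $\mathcal S'$ is the support of $y'$.

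A convex function of a sum sampled without replacement has mean no larger than under sampling with replacement (Hoeffding, 1963, Theorem 4). Thus
$$\mathbb E_{\mathcal S'}\exp\Big(Cc_0^2\log N\sum_{j\in\mathcal S'}w_j\Big)\le\Big(1+\frac{2d}nN^{2Cc_0^2}\Big)^d\le\exp\Big(\frac{2d^2}nN^{2Cc_0^2}\Big).$$
By Assumption 4, $d^2/N\le\min(T^{-2\eta},T/N)\le N^{-2\eta/(1+2\eta)}$. For small $c_0$, the right side therefore tends to one.

For either sign, the mixture over $\mathcal S_i$ thus has $\chi^2$ divergence $o(1)$ from $P_0$, uniformly in $i$ and in the other rows. Every estimator of $\varsigma_i$ errs with probability at least $1/2-o(1)$. Since there are at most $n$ errors, every estimator of $\varsigma$ makes at least $n/4$ errors with probability at least $1/3-o(1)$.

*Step 4: from signs to the loss.* Given $\tilde\Theta$, choose a sign vector $\hat\varsigma$ for which $\zeta\mathbf 1\hat\varsigma^\top$ is closest in $\|\cdot\|_l$ to the block of $\tilde\Theta$ indexed by the roots and $\mathcal I$. Let $1/l+1/l'=1$. When at least $n/4$ signs are wrong, (12) gives
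$$2\|\tilde\Theta-\Theta(\omega)\|_l\ge|\zeta|\,n_2^{1/l}\,\|\hat\varsigma-\varsigma\|_{l'}\gtrsim\frac{K\rho}N\Big(\frac N{K^2}\Big)^{1/l}N^{1-1/l}=K^{1-2/l}\rho .$$
For large $T$, this event has probability at least $1/4$ under the prior. It therefore has probability at least $1/4$ under some law in the family. ∎
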